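# Communication Limits of Ring Intersection Computation for Distributed Source Localization

Claude

*Autonomous unpublished manuscript*

***Abstract*—In this paper, we determine, up to logarithmic factors, how many bits a sensor network must exchange in the worst case to locate a source by intersecting sensing rings. Each of $n$ sensors knows one ring in a bounded part of the plane. The task is to minimize the mean squared distance to the rings over the unit disk, within an additive error $\varepsilon$. We prove that about $\min\{n,\varepsilon^{-\gamma}\}$ bits must cross every balanced cut of the network, with any amount of interaction and randomization. The exponent $\gamma$ is $1/2$ in the consistent case and $2/3$ in the inconsistent case. It becomes $1/5$ and $4/7$, respectively, when all sensors are at distance at least one from the disk. One algorithm meets these bounds on each link of any fixed connected undirected network. We also show that the convex reformulation of Zhang, Lou, Hong and Xie, which prescribes a different convex problem in each case, needs $\Omega(n)$ bits even with unit weights and constant position accuracy.**

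***Index Terms*—Source localization, ring intersection, distributed algorithms, communication complexity, non-convex optimization.**

## I. Introduction

A noisy measurement of signal strength confines a source to a ring around the sensor. Localization then amounts to finding a point in all the rings (the consistent case) or, failing that, a point close to them (the inconsistent case). Since sending every measurement to a fusion center is expensive, one would like to do this inside the network.

Existing methods avoid the non-convexity of the rings. Blatt and Hero [2] projected onto disks, and Calafiore [3] enclosed the intersection in a convex set. Zhang, Lou, Hong and Xie [1] posed the distributed ring intersection problem, replaced it by two convex problems, and proposed a distributed alternating projection algorithm (DAPA) for them. They left open how accuracy trades off against complexity in the non-convex problem.

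The communication cost of convex optimization has been studied in [4], [5]. In the plane, cutting-plane methods make it polylogarithmic in the accuracy. Polynomial lower bounds are known for a different task, that of describing an objective at every point:

- Coresets for planar sums of distances have optimal size $\varepsilon^{-2/3}$, up to logarithms [6].
- Sketches of sums of odd $p$-th powers of distances to hyperplanes in $\mathbb R^d$ have optimal size about $\varepsilon^{-2d/(d+2p+1)}$ [7].
- The entropy bounds of [8] give the exponent $4/7$ for combinations of squared distances to half-planes.

These are the closest results we know, and two of our exponents appear in them. They give no lower bound for interactive minimization. Indeed, sums of distances to points, and of squared distances to half-planes, are convex and therefore cheap to minimize.

Here we settle the trade-off of [1] when complexity is measured in transmitted bits and accuracy by the mean squared distance to the rings. We construct four families of rings on which every near-minimizer reveals a common element of two sets held on opposite sides of the network. In the inconsistent case, the rings are arranged so that their costs cancel almost exactly, leaving a flat landscape with many separately controlled wells. We then give a matching algorithm for fixed networks. To our knowledge, no communication lower bound was previously known for this problem.

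Section II fixes the model, and Section III describes the algorithm and the auxiliary lemmas. The main theorems appear in Section IV and are discussed in Section V. Section VI concludes, and the appendices contain the proofs of the theorems.

## II. Problem Formulation

In this section, we specify the network, the data, and the task.

### A. Topology of Sensor Network

Sensors $1,\dots,n$ communicate in rounds over a sequence of directed graphs that does not depend on the data. They know this sequence, share a random string, and have unlimited memory and computing power. After a prescribed finite number of rounds, sensor 1 outputs a point.

Messages are bit strings. The length of a message is determined by the random string and the bits previously exchanged by the same two sensors, so timing carries no information. Bit counts are maxima over the admissible inputs and the random string. A *balanced cut* is a partition of the sensors into two sets, each of size at least $n/4$.

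### B. Sensing Area

The source is sought in the closed unit disk $S\subset\mathbb R^2$. A ring is a set
$$R(s,a,b)=\{x:\ a\le\|x-s\|\le b\},\qquad \|s\|\le L,\quad 0\le a\le b\le L,$$
where $L\ge40$ is fixed. Constants $c,C>0$, and those implied by $O$, $\Omega$ and $\asymp$, depend only on $L$. The distance from $x$ to the ring is
$$|x|_R=\max\{a-\|x-s\|,\ 0,\ \|x-s\|-b\}.$$

As in [1], sensor $i$ knows its own ring $R_i$, centered at $s_i$, and no other. We write $X_i$ and $Y_i$ for its closed outer and inner disks. The deployment is *exterior* if $\|s_i\|\ge2$ for all $i$, and *arbitrary* if no such condition is imposed.

*Remark 2.1:* The rings of [1] are open, with $0<a<b$. Every such ring arises in that model from a suitable reading and noise level. The examples below tolerate small changes of the radii, so our lower bounds also hold for those rings.

### C. Formulation

The objective is
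$$F(x)=\frac1n\sum_{i=1}^n|x|_{R_i}^2 .\tag{1}$$
An instance is *consistent* if $\min_SF=0$, and *inconsistent* otherwise.

*Definition 2.2:* Let $0<\varepsilon\le1/2$. An algorithm is *$\varepsilon$-accurate* on a class of instances if, on each of them, it outputs with probability at least $0.9$ a point $x\in S$ with $F(x)\le\min_SF+\varepsilon$.

We consider four classes and attach an exponent $\gamma$ to each.

**Table I. The exponent $\gamma$**

| Deployment | Consistent | Inconsistent |
|---|---|---|
| Arbitrary | $1/2$ | $2/3$ |
| Exterior | $1/5$ | $4/7$ |

The convex substitute for (1) in [1], with unit weights, is
$$J(x)=\sum_{i=1}^n\big(|x|_{X_i}^2+|x|_{Y_i}^2\big).$$
The task in [1, Definition 2.5] is to reach the following set $T$. If the open rings have a common point in $\mathbb R^2$, then $T$ consists of the minimizers of $J$ over $X_0=\bigcap_iX_i$. Otherwise it consists of the minimizers of $J$ over $\mathbb R^2$.

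## III. Distributed Algorithm and Preliminaries

In this section, we describe an algorithm for a fixed connected undirected graph, and then collect the tools for the upper and lower bounds.

### A. Algorithm

All messages travel along a spanning tree rooted at sensor 1. The algorithm is told the type of deployment, but not whether the instance is consistent.

Let $\eta=c\varepsilon$ with $c$ small, and let $\Gamma=S\cap\eta\mathbb Z^2$. Each sensor rounds the coordinates of its center away from zero to multiples of $\eta$. It also widens its ring by between $4\eta$ and $5\eta$ on each side, to radii in $\eta\mathbb Z$, truncating the inner radius at zero.

This changes $F$ by $O(\eta)$ on $S$ and keeps an exterior deployment exterior. In the consistent case, the rounded rings share a point of $\Gamma$. Since $F$ is $O(1)$-Lipschitz on $S$, it suffices to minimize the rounded objective over $\Gamma$ within $\varepsilon/2$. The algorithm and its analysis refer to the rounded rings, each described by $O(\log(1/\varepsilon))$ bits.

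*Stage 1 (remotest rings).* Put $\theta=\varepsilon^{1/2}$ for arbitrary deployments and $\theta=\varepsilon^{1/5}$ for exterior ones, and let $\delta=\sqrt{\varepsilon/(2\theta)}$. The root collects the rings of $\lceil\theta^{-1}\log(100|\Gamma|)\rceil$ sensors, sampled independently and uniformly. It then repeats these steps:

1. Choose $x\in\Gamma$ lying in all collected rings. If there is none, go to Stage 2.
2. Broadcast $x$. Find a ring farthest from $x$, with each sensor forwarding the farthest ring in its subtree.
3. If its distance is at most $\delta$, output $x$. Otherwise add it to the collection.

*Stage 2 (sketching).* Put $p=2$ for arbitrary deployments and $p=5/2$ for exterior ones. For a large constant $C_0$, let
$$\Lambda=\Big\lceil C_0\big(\varepsilon^{-1}\log(1/\varepsilon)\big)^{1/(1+p)}\Big\rceil,\qquad M=\Lambda^2 .$$
Fix a smooth function $\chi$, equal to one on $S$ and supported in $\{\|x\|<3/2\}$. Expand $f_i(x)=\chi(x)|x|^2_{R_i}$ on $[-\pi,\pi]^2$ as $\sum_{k\in\mathbb Z^2}\hat f_i(k)e^{\mathrm ik\cdot x}$. Let $F_\Lambda$ be the part of the series of $\frac1n\sum_i f_i$ with $\|k\|\le\Lambda$.

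Let the vectors $u_i$ and $v_x$ list the real and imaginary parts of
$$\|k\|^{3/2}\hat f_i(k)\quad\text{and}\quad\|k\|^{-3/2}e^{-\mathrm ik\cdot x},\qquad \Lambda<\|k\|\le\Lambda^4,$$
respectively. Put $\bar u=\frac1n\sum_i u_i$, and let $\zeta_1,\dots,\zeta_M$ be shared vectors of independent uniform signs.

By summing along the tree, the root obtains the coefficients of $F_\Lambda$ and the numbers $\langle\zeta_l,\bar u\rangle$. It also collects $M$ freshly sampled rings and forms the mean $u'$ of their vectors $u_i$. It outputs a minimizer over $\Gamma$ of
$$\tilde F(x)=F_\Lambda(x)+\langle u',v_x\rangle+\frac1M\sum_{l=1}^M\langle\zeta_l,\bar u-u'\rangle\langle\zeta_l,v_x\rangle .\tag{2}$$

In either stage, if the sample size exceeds $n$, the root instead collects all rings and minimizes $F$ directly.

*Remark 3.1:* Sampling constraints and adding violated ones follows Clarkson [9] and the incremental shape-fitting method of [10]. The shift along normals in Lemma 3.2 is Dudley's device [11]. Stage 2 combines Maurey's sampling argument (see [12]) with the sign sketches of [13].

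### B. Preliminary Results

*Lemma 3.2:* Stage 1 makes $O(\delta^{-2})$ iterations. For exterior deployments it makes $O(\delta^{-1/2})$.

*Proof:* Let $G(x)=\max_i|x|_{R_i}$. Consider the iterations $t$ that add a ring. Write $x_t$ for the chosen point and $\delta_t=G(x_t)>\delta$. All later points lie in the added ring, so the $x_t$ are more than $\delta$ apart. This proves the first bound.

Now let the deployment be exterior. Let $g_t(x)=\|x-s\|-b$ or $g_t(x)=a-\|x-s\|$ be the constraint of the added ring that $x_t$ violates. Then $g_t\le G$ and $g_t(x_t)=\delta_t$, and $w_t=\nabla g_t(x_t)$ is a unit vector. The Hessian of $g_t$ has norm at most $2$ on $\{\|x\|\le3/2\}$. For $k<t$ and $y=x_t-x_k$, we get
$$0\ge g_k(x_t)\ge\delta_k+w_k\cdot y-\|y\|^2,\qquad \delta_k\ge g_t(x_k)\ge\delta_t-w_t\cdot y-\|y\|^2 .$$
Adding gives $(w_t-w_k)\cdot y+2\|y\|^2\ge\delta_t$. Hence the points $z_t=x_t+w_t/4$ satisfy
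$$\|z_t-z_k\|^2\ge\delta_t/2 .\tag{3}$$
The shift is radial, so $g_t(z_t)=\delta_t+1/4$ and $\nabla g_t(z_t)=w_t$. As $G$ is $1$-Lipschitz, also $G(z_t)=\delta_t+1/4$.

Fix $\beta>0$ and consider the iterations with $\beta<\delta_t\le2\beta$. For two of them, in either order, put $z=z_k-z_t$. From $G(z_k)\ge g_t(z_k)\ge G(z_t)+w_t\cdot z-\|z\|^2$ and (3),
$$w_t\cdot z\le\beta+\|z\|^2\le3\|z\|^2 .$$
Split these iterations into $O(1)$ groups, in each of which the $z_t$ have diameter at most $1/12$ and the $w_t$ are within $1/4$ of one unit vector $w$. Within a group, the last inequality in both orders gives $|w\cdot z|\le\|z\|/2$. The projections of the $z_t$ on $w^\perp$ are therefore $c\sqrt\beta$ apart.

Only $\beta=O(1)$ can occur, so each group has $O(\beta^{-1/2})$ members. Summing over $\beta=\delta,2\delta,4\delta,\dots$ gives the second bound. ■

*Lemma 3.3:* For $\lambda\ge2$ and every $i$,
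$$\sum_{\lambda<\|k\|\le2\lambda}|\hat f_i(k)|^2\le C\lambda^{-2p}\log\lambda .$$

*Proof:* Let $h$ range over the two coordinate vectors of length $1/\lambda$. For each $k$ in the sum, one of them has $|e^{\mathrm ik\cdot h}-1|\ge c$. By Parseval's identity, the sum is at most
$$C\lambda^{-2j}\sum_h\|D^jf_i(\cdot+h)-D^jf_i\|_{L^2}^2\tag{4}$$
whenever the weak derivative $D^jf_i$ is in $L^2$. Write $|x|_{R_i}^2=\varphi(\|x-s_i\|)$, where $\varphi'$ is Lipschitz.

For an arbitrary ring, the gradient of this function is $\varphi'(\|x-s_i\|)(x-s_i)/\|x-s_i\|$. Thus
$$\|Df_i(x+h)-Df_i(x)\|\le C\min\{1,\|h\|/\|x-s_i\|\}.$$
The square integrates to $O(\lambda^{-2}\log\lambda)$, and we use (4) with $j=1$.

For an exterior ring, $D^2f_i$ is a Lipschitz function plus a smooth multiple of the indicator of $R_i$, with uniform bounds. Its increment is $O(1)$ on a set of area $O(1/\lambda)$ and $O(1/\lambda)$ elsewhere. Then (4) with $j=2$ gives $O(\lambda^{-5})$. ■

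The lower bounds rest on the following theorem of [14], [15].

*Lemma 3.4:* Alice holds $A\subseteq\{1,\dots,N\}$ and Bob holds $B\subseteq\{1,\dots,N\}$. Any protocol with shared randomness that decides whether $A\cap B=\emptyset$, with error probability at most $1/3$ on every input, exchanges $\Omega(N)$ bits in the worst case.

*Definition 3.5:* An *$(N,n_0,\kappa)$-encoding* for a class consists of a map $j:S\to\{1,\dots,N\}$ and of rules that turn $A$ and $B$ separately, using shared randomness, into lists of at most $n_0$ rings each. Whenever $A\cap B\ne\emptyset$, the two lists together must form an instance of the class, and with probability at least $0.9$ the sum $H$ of the squared distances to their rings must satisfy
$$H(x)\ge\min_SH+\kappa\quad\text{for all }x\in S\text{ with }j(x)\notin A\cap B .\tag{5}$$

*Lemma 3.6:* Suppose that such an encoding exists with $N\ge C$, $n\ge4n_0$ and $\varepsilon<\kappa/(8n_0)$. Then every $\varepsilon$-accurate algorithm for the class sends $\Omega(N)$ bits across every balanced cut.

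*Proof:* We use the standard simulation across a cut [16]. Alice and Bob each simulate one side. Each gives every listed ring to $t=\lfloor n/(4n_0)\rfloor\ge n/(8n_0)$ sensors. The remaining sensors get the *idle ring* $R((3,0),1,5)$, which contains $S$. Then $F=tH/n$.

They run the algorithm, and answer "disjoint" if it is about to exceed its bit bound across the cut or if its output $x$ is not in $S$. Otherwise they spend $O(\log N)$ bits to test whether $j(x)\in A\cap B$, and answer accordingly. They never err on disjoint sets. By (5), they err with probability at most $0.2$ on intersecting sets. Lemma 3.4 applies. ■

## IV. Communication Limits for Localization

In this section, we state the main results. For a class in Table I, put
$$K=\min\{n,\varepsilon^{-\gamma}\}.$$

*Theorem 4.1:* On every fixed connected undirected graph, and for each of the four classes, the algorithm of Section III is $\varepsilon$-accurate and sends $O(K\log^2(n/\varepsilon))$ bits over each link.

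*Proof:* See Appendix A. ■

*Theorem 4.2:* Take any of the four classes, any graph sequence and any balanced cut, and suppose that $K\ge C$. Every $\varepsilon$-accurate algorithm sends across the cut, in the worst case,

- $\Omega(K/\log^5K)$ bits for the inconsistent exterior class;
- $\Omega(K)$ bits for each of the other three classes.

*Proof:* See Appendix B. ■

A tree of maximum degree three with $n\ge4$ has a balanced cut consisting of one link. On every such tree, the two theorems determine the load of the busiest link up to logarithmic factors. In particular, once $\varepsilon\le n^{-1/\gamma}$, no algorithm improves on forwarding all rings by more than such factors.

One might expect the convex reformulation to escape these bounds. However, the choice between its two convex problems depends on whether the rings intersect.

*Theorem 4.3:* Let $n\ge C$. Suppose that, on every exterior instance, an algorithm outputs with probability at least $0.9$ a point within distance $1$ of the set $T$ of Section II-C. Then, for any graph sequence, it sends $\Omega(n)$ bits across every balanced cut in the worst case.

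*Proof:* See Appendix C. ■

*Remark 4.4:* Under the network assumptions of [1], DAPA with step-sizes $1/(k+2)$ and $1/(k+1)$ converges to an unconstrained minimizer of $J$ [1, Theorem 4.1]. That theorem does not assume inconsistency. On the consistent instances of Appendix C, every such minimizer is at distance more than $3$ from $X_0$. Hence the "alternative property" required by [1, Theorem 4.4] fails there for these step-sizes, however large its constant. The assertion in [1, Remark 4.5] that it can be guaranteed is therefore not valid in general.

## V. Comparison and Discussion

### A. Comparison with Other Objectives

For exterior deployments, the ring objective is far more expensive than the likelihood from which it is derived. The likelihood cost in [1] is a sum of terms $(P_{s_i}-g_iP\|x-s_i\|^{-\nu})^2/\sigma_i^2$. Suppose that $P_{s_i}$, $g_iP$, $\nu$ and $1/\sigma_i$ are bounded. Then these terms are holomorphic and uniformly bounded in a fixed complex neighborhood of $S$.

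On each of $O(1)$ squares covering $S$, Taylor polynomials of degree $O(\log(1/\varepsilon))$ approximate the terms within $\varepsilon/4$. Summing the coefficients along a tree, in the spirit of likelihood consensus [17], minimizes the mean cost globally within $\varepsilon$, using $O(\log^3(n/\varepsilon))$ bits per link. Thus non-convexity alone does not cause the exponents $1/5$ and $4/7$. They require the loss of smoothness at the ring boundaries.

### B. Scope of the Bounds

Our bounds concern worst-case rings, with positions and widths known only to their owners. They do not describe typical instances under Gaussian noise. Theorems 4.1 and 4.2 measure accuracy by the value of $F$, not by position. For switching graphs the lower bounds hold, but we do not claim that they are attained.

The inconsistent exponents do not require a large residual. In Lemma 3.6, one may give idle rings to all but a fraction $\tau$ of the sensors on each side. Then $\min_SF=O(\tau)$, and the lower bound holds with $(\tau n,\varepsilon/\tau)$ in place of $(n,\varepsilon)$.

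## VI. Conclusion

The worst-case communication cost of planar ring intersection was determined up to logarithmic factors, with exponents $1/2$, $2/3$, $1/5$ and $4/7$. The lower bounds hold across every balanced cut, and one algorithm attains them on each link of a fixed connected undirected network. The two-case convex reformulation was shown to need linear communication. The exact logarithmic factors, the dependence on $\min_SF$ between the two cases, and the optimal cost on switching graphs remain open.

## Appendix A
## Proof of Theorem 4.1

*Stage 1.* By a union bound, with probability at least $0.99$, every point of $\Gamma$ that misses more than $\theta n$ rings misses a sampled ring. Any output $x$ then has $F(x)\le\theta\delta^2=\varepsilon/2$. On a consistent instance, step 1 always succeeds, so Stage 2 is never entered.

By Lemma 3.2, there are $O(\varepsilon^{-1/2})$ iterations for arbitrary deployments and $O(\varepsilon^{-1/5})$ for exterior ones. There are also at most $n+1$, because no ring is added twice. Each iteration sends one point and one ring over each link.

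*Stage 2.* Summing Lemma 3.3 over dyadic shells gives
$$\|u_i\|\le C\Lambda^{3/2-p}\sqrt{\log\Lambda},$$
and direct summation gives $\|v_x\|\le C\Lambda^{-1/2}$. By Lemma 3.3 and the Cauchy–Schwarz inequality, $\sum_{\|k\|>\Lambda^4}|\hat f_i(k)|\le C\Lambda^{-4}\sqrt{\log\Lambda}$. Hence, on $S$,
$$F(x)=F_\Lambda(x)+\langle\bar u,v_x\rangle+O\big(\Lambda^{-4}\sqrt{\log\Lambda}\big).\tag{6}$$

Put $r=\bar u-u'$. Since $\mathbb E\|r\|^2\le\max_i\|u_i\|^2/M$, with probability at least $0.99$ we have $\|r\|\le10\max_i\|u_i\|/\sqrt M$.

Given $r$, the products $\langle\zeta_l,r\rangle\langle\zeta_l,v_x\rangle$ are independent, with mean $\langle r,v_x\rangle$. Each is a product of two sub-Gaussian variables, so its sub-exponential norm is $O(\|r\|\|v_x\|)$. We apply Bernstein's inequality [12, Ch. 2], noting that $\log|\Gamma|=O(\log(1/\varepsilon))=O(M)$. With probability at least $0.99$, their average is within $C\|r\|\|v_x\|\sqrt{\log(1/\varepsilon)/M}$ of the mean for every $x\in\Gamma$. Together with (2) and (6), this yields
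$$\max_\Gamma|\tilde F-F|\le C\Lambda^{-1-p}\sqrt{\log\Lambda\,\log(1/\varepsilon)}\le\varepsilon/8$$
when $C_0$ is large.

The sensors sum $O(M)$ numbers. These numbers, and the coefficients with which their averages enter (2), are polynomially bounded in $1/\varepsilon$. Each sensor may therefore round them to $O(\log(1/\varepsilon))$ bits, at a further error of $\varepsilon/8$. The partial sums are then exact with $O(\log(n/\varepsilon))$ bits. The output minimizes $F$ over $\Gamma$ within $\varepsilon/2$.

Finally, $2/(1+p)$ equals $2/3$ for $p=2$ and $4/7$ for $p=5/2$. In each class, a link thus carries $O(K\log(1/\varepsilon))$ items of $O(\log(n/\varepsilon))$ bits. The failure probability is at most $0.03$. ■

## Appendix B
## Proof of Theorem 4.2

For every large integer $m$, we construct encodings with the following parameters, up to constant factors.

| Class | $N$ | $n_0$ | $\kappa$ |
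|---|---|---|---|
| Consistent, arbitrary | $m^2$ | $m^2$ | $m^{-2}$ |
| Consistent, exterior | $m$ | $m$ | $m^{-4}$ |
| Inconsistent, arbitrary | $m^2$ | $m^2$ | $m^{-1}$ |
| Inconsistent, exterior | $m^2/\log^5m$ | $m^2$ | $m^{-3/2}$ |

In every row, $\kappa/n_0\asymp n_0^{-1/\gamma}$. The theorem follows from Lemma 3.6 by choosing $m$ so that $n_0$ is of order $cK$, with $c$ small.

We write $e(\phi)=(\cos\phi,\sin\phi)$ and $\omega_j=\mathbf 1_A(j)+\mathbf 1_B(j)$. The *cost* of a list of rings is the sum of the squared distances to them, and "const" denotes a quantity independent of the location. We describe Alice's list; Bob applies the same rule to $B$.

### 1) Consistent case, arbitrary deployment

Let $h=1/m$ and $Z=\{z\in h\mathbb Z^2:\|z\|\le2\}$. Identify $\{1,\dots,N\}$ with $Z\cap S$. Alice lists $R(z,0.9h,3)$ for every $z\in Z\setminus A$.

A point of $A\cap B$ is at distance between $h$ and $3$ from every listed center, so $H$ vanishes there. Every $x\in S$ has a nearest lattice point $z(x)\in Z$, at distance at most $h/\sqrt2$. If $z(x)\notin A\cap B$, the ring centered there is listed, and $H(x)\ge(0.19h)^2$. Thus (5) holds with $j(x)=z(x)$ when $z(x)\in S$, and any value of $j(x)$ otherwise.

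### 2) Consistent case, exterior deployment

Let $o=(-3,0)$ and $h=2\pi/m$. For $1\le j\le m$, put
$$z_j=o+3e(jh),\qquad Q_j=R\Big(o-e(jh),\,1,\,\sqrt{10+6\cos(3h/4)}\Big),$$
and let $Q_0=R(o,3,5)$. All these rings are exterior. The ground set consists of the $N\asymp m$ indices with $z_j\in S$. Alice lists $Q_0$ and every $Q_j$ with $j\in\{1,\dots,m\}\setminus A$.

The squared distance from $o+\rho e(\phi)$ to the center of $Q_j$ is
$$\rho^2+1+2\rho\cos(\phi-jh).\tag{7}$$
Hence $z_k$ lies in $Q_0$ and in the interior of $Q_j$ for all $j\notin\{0,k\}$. So $H(z_k)=0$ when $k\in A\cap B$.

For any $x=o+\rho e(\phi)\in\mathbb R^2$, choose $j$ with $|\phi-jh|\le h/2$ modulo $2\pi$. Put $x'=o+\max\{\rho,3\}e(\phi)$. Then $\|x-x'\|\le|x|_{Q_0}$, and (7) at $x'$ is at least $10+6\cos(h/2)$. Therefore $|x'|_{Q_j}\ge ch^2$, and
$$|x|_{Q_0}+|x|_{Q_j}\ge ch^2 .\tag{8}$$
If $j\notin A\cap B$, this gives $H(x)\ge c^2h^4/2$. Thus (5) holds with $j(x)=j$ when $j$ is in the ground set, and any value otherwise.

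### 3) Inconsistent case, arbitrary deployment

*A quadratic potential.* Let $\mu$ be the planar projection of the uniform probability measure on the sphere of radius $2$ in $\mathbb R^3$. Its density on $\{\|s\|<2\}$ is $1/(4\pi\sqrt{4-\|s\|^2})\ge1/(8\pi)$. By Archimedes' theorem, its projection on any line through the origin is uniform on $[-2,2]$.

The mean of $|t-u|$ over $u\in[-2,2]$ is $1+t^2/4$ for $|t|\le2$. Also, $\|z\|$ is $\pi/2$ times the mean of $|z\cdot e(\phi)|$ over $\phi$. Hence
$$\int\|x-s\|\,d\mu(s)=\frac\pi{16}\|x\|^2+\frac\pi2,\qquad x\in S.$$

*Wells.* Let $w=\Delta^2w_0$, where $\Delta$ is the Laplacian and $w_0\ge0$ is smooth, nonzero and compactly supported. Then $\int w=0$. Since $\Delta^2\|z\|=\|z\|^{-3}$ for $z\ne0$, the convolution $\Phi=\|\cdot\|*w$ equals $\|\cdot\|^{-3}*w_0$ outside the support of $w_0$. So $\Phi$ is continuous, not identically zero, and $O((1+\|z\|)^{-3})$. After translating $w$ and multiplying it by a nonzero constant, we have $\Phi(0)=1=\max|\Phi|$.

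For a small $\ell$, let $y_1,\dots,y_N$ be the points of $S\cap C_1\ell\,\mathbb Z^2$. Let $j(x)$ index a point nearest to $x$, and put $\Phi_j(x)=\Phi((x-y_j)/\ell)$. Since $\|x-y_j\|\ge\|y_j-y_{j(x)}\|/2$, a large constant $C_1$ ensures that
$$\sum_{j\ne j(x)}|\Phi_j(x)|\le1/20,\tag{9}$$
and that the functions $w((s-y_j)/\ell)$ have disjoint supports. With $c_1=1/(8\pi\max|w|)$,
$$d\mu_A=d\mu+c_1\sum_{j\in A}w\big((s-y_j)/\ell\big)\,ds$$
is a probability measure on $\{\|s\|\le2\}$. Its density on $\{\|s\|\le3/2\}$ is bounded independently of $\ell$ and $A$. For $x\in S$,
$$\int\|x-s\|\,d\mu_A(s)=\frac\pi{16}\|x\|^2+\frac\pi2+c_1\ell^3\sum_{j\in A}\Phi_j(x).\tag{10}$$

*Discretization.* Cut $[-2,2]^2$ into $16m^2$ squares of side $h=1/m$. By Carathéodory's theorem, we can replace $\mu_A$ on each square by at most ten nonnegative atoms in its closure, preserving all moments of degree at most three. This changes (10) by $O(h^3)$, uniformly in $x\in S$, for the following reasons.

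- The $O(1)$ squares within distance $h$ of $x$ have mass $O(h^2)$, and the integrand varies by $O(h)$ on each.
- On a square at distance $d\ge h$, the integrand is within $O(h^4/d^3)$ of a cubic polynomial. The squares with $d\le1/4$ have mass $O(h^2)$, and $O(k)$ of them have $kh\le d<(k+1)h$. They contribute $O(h^3\sum_k k^{-2})$.
- The remaining squares contribute $O(h^4)$.

Take $\ell=C_2h$, with the constant $C_2$ so large that this error is at most $c_1\ell^3/20$. Then $N\asymp m^2$.

*Rings.* By splitting atoms and adding atoms of mass zero, we obtain exactly $q=320m^2$ atoms $s_i$, of masses $p_i\le2/q$. Put $r_i=16qp_i/\pi\le32/\pi$. Alice lists $R(s_i,r_i,r_i)$ and $R(-s_i,0,0)$ for each $i$. The instance is inconsistent because the $s_i$ do not all coincide. Her cost is
$$\sum_{i=1}^q\Big[(\|x-s_i\|-r_i)^2+\|x+s_i\|^2\Big]=\text{const}+2q\|x\|^2-\frac{32q}{\pi}\sum_{i=1}^qp_i\|x-s_i\| .$$
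By (10), the quadratic terms cancel. Adding Bob's cost and using (9), we obtain
$$H(x)=\text{const}-\frac{32qc_1\ell^3}{\pi}\Big[\omega_{j(x)}\Phi_{j(x)}(x)+E(x)\Big],\qquad|E(x)|\le0.2 .$$
The bracket is at least $1.8$ at $y_j$ for $j\in A\cap B$. It is at most $1.2$ when $j(x)\notin A\cap B$. So (5) holds with $\kappa\asymp q\ell^3\asymp1/m$.

### 4) Inconsistent case, exterior deployment

All centers will have norm $3$, so their distances $d$ to points of $S$ lie in $[2,4]$. The flat background will come from the harmonic function $\log d$. The wells will be built from the bump
$$\psi(t)=\begin{cases}2-t^2,&|t|\le1,\\(2-|t|)_+^2,&|t|\ge1,\end{cases}$$
where $t_+=\max\{t,0\}$. We first show which costs can be produced at a single center.

*Lemma B.1:* Let $m\ge2$, $m'=2m+1$ and $q=48m'$. For any signs $\xi_{2m},\dots,\xi_{4m}$ and any $U\in[0,1)$, there are $O(m)$ concentric rings with no common point whose cost, for $d\in[2,4]$, is
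$$\text{const}-4q\log d+m^{-2}\Big[\sum_{k=2m}^{4m}\xi_k\psi(md-k)+E_U(d)\Big].$$
Here $E_U$ does not depend on the signs, $|E_U(d)|\le C$, and $\int_0^1E_U(d)\,dU=0$.

*Proof:* For $1\le r\le L$ and $d\in[2,4]$, the rings $R(s,1,r)$ and $R(s,r,L)$ have costs $(d-r)_+^2$ and $(r-d)_+^2$. We have the identities
$$\begin{aligned}(t+2)_+^2+2(-1-t)_+^2+2(t-1)_+^2+(2-t)_+^2&=3t^2+6+\psi(t),\\(-2-t)_+^2+2(t+1)_+^2+2(1-t)_+^2+(t-2)_+^2&=3t^2+6-\psi(t).\end{aligned}$$
Put $t=md-k$ and divide by $m^2$. Each left side becomes the cost of six rings with no common point. Choose one of the two according to $\xi_k$, and sum over $k$. This produces the required sum of bumps, plus $3m'(d-3)^2+\text{const}$.

To produce the logarithm, fix a smooth function $a$ on $[-1/2,1/2]$ that equals $|v|^{-1/2}$ for $|v|\ge1/16$. On $|v|\le1/16$, let it take values in $[4,20]$ and have the same mean as $|v|^{-1/2}$, namely $8$. Extend $a$ with period one, and put $f_d(v)=(a(v)-d)_+^2$. For $d\in[2,4]$,
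$$\frac{\partial}{\partial d}\int_0^1f_d(v)\,dv=-2\int_{-1/2}^{1/2}\big(|v|^{-1/2}-d\big)_+\,dv=-\frac4d .$$
Hence $\int_0^1f_d=\text{const}-4\log d$.

Within one period, $f_d$ is supported on $[-d^{-2},d^{-2}]$. It is smooth there, with derivatives bounded uniformly in $d$, and it vanishes with its first derivative at both ends. Three integrations by parts give $|\hat f_d(k)|\le C|k|^{-3}$ for $k\ne0$. Therefore, in
$$\sum_{i=1}^qf_d\Big(\frac{i+U}q\Big)=q\int_0^1f_d+q\sum_{k\ne0}\hat f_d(kq)e^{2\pi\mathrm ikU},$$
the last term is $O(q^{-2})$ and has mean zero in $U$. We define $m^{-2}E_U(d)$ to be this term. The left side is the cost of $q$ rings with inner radii $a((i+U)/q)$ and outer radius $L$.

At least $q/8=6m'$ of these inner radii are $4$ or more. Form $3m'$ disjoint pairs of them, and replace each pair $r,r'$ by the single inner radius $r+r'-3\in[5,37]$. Since
$$(d-r)^2+(d-r')^2=(d-r-r'+3)^2+(d-3)^2+\text{const},$$
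this removes the unwanted term $3m'(d-3)^2$. ■

*Centers and sites.* Let $s_l=3e(2\pi l/m)$ and $d_l(x)=\|x-s_l\|$ for $1\le l\le m$. Viewing $x\in S$ as a complex number, we have
$$\sum_l\log d_l(x)=\log|x^m-3^m|=m\log3+O(3^{-m}).\tag{11}$$

Let $N=\lfloor m^2/\log^5m\rfloor$. Choose a set $\mathcal Y$ of $2N$ sites $y_j^+,y_j^-\in S$, pairwise at least $\rho=cN^{-1/2}$ apart. For large $m$ we have $\rho\ge1/m$. For $y\in\mathcal Y$, let $k_l(y)$ be an integer nearest to $md_l(y)$, and put
$$\Psi_y(x)=\frac1m\sum_{l=1}^m\psi\big(md_l(x)-k_l(y)\big).$$
We claim that, for $x\in S$,
$$0\le\Psi_y(x)\le2,\qquad\Psi_y(y)\ge\frac74,\qquad\Psi_y(x)\le\frac C{m\|x-y\|}.\tag{12}$$

The first two claims follow from the definition of $\psi$. For the third, a nonzero term requires $|d_l(x)-d_l(y)|\le5/(2m)$, and hence
$$|(x-y)\cdot(x+y-2s_l)|=|d_l(x)^2-d_l(y)^2|\le20/m .$$
Put $u=(x-y)/\|x-y\|$ and $\tau=10/(m\|x-y\|)\ge5/m$. We may assume that $\tau\le1$. Then $u\cdot s_l$ lies in a fixed subinterval of $[-2,2]$ of length $2\tau$. So $s_l$ lies on one of two arcs of length $O(\tau)$, which leaves $O(m\tau)$ nonzero terms. This proves (12).

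Let $y(x)$ be a site nearest to $x$. All other sites are at distance at least $\rho/2$ from $x$, and $O(k)$ of them are at distance between $k\rho/2$ and $(k+1)\rho/2$. By (12),
$$\sum_{y\ne y(x)}\Psi_y(x)^2\le\frac{C\log m}{m^2\rho^2}\le\frac C{\log^4m}.\tag{13}$$

*Rings.* Draw shared independent uniform signs $\sigma_1,\dots,\sigma_N$. Put $\sigma(y_j^\pm)=\pm\sigma_j$ and $\omega(y_j^\pm)=\omega_j$. Alice computes
$$c_{lk}=\sum_{j\in A}\sigma_j\big(\mathbf 1\{k_l(y_j^+)=k\}-\mathbf 1\{k_l(y_j^-)=k\}\big).$$
The sites with $k_l(y)=k$ lie in an annulus of bounded radius and width $1/m\le\rho$, so there are $O(1/\rho)=O(\sqrt N)$ of them. By Hoeffding's inequality [12] and a union bound, with probability $1-o(1)$ all $|c_{lk}|$ are at most $CN^{1/4}\sqrt{\log m}$. For large $m$, this is less than
$$D=\sqrt m\,(\log m)^{-2/3}.$$

On this event, Alice draws independent signs $\xi_{lk}$ with means $c_{lk}/D$. Otherwise she takes all signs positive. She also draws independent uniform $U_l\in[0,1)$. At each center $s_l$, she lists the rings of Lemma B.1 for $(\xi_{lk})_k$ and $U_l$. This gives an inconsistent exterior list of $O(m^2)$ rings.

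*The landscape.* By Lemma B.1 and (11), Alice's cost on $S$ is
$$\text{const}+O(m3^{-m})+m^{-2}\sum_lW_l(x),$$
where
$$W_l(x)=\sum_k\xi_{lk}\psi\big(md_l(x)-k\big)+E_{U_l}\big(d_l(x)\big).$$
Condition on signs $\sigma_j$ for which all $|c_{lk}|\le D$. The variables $W_l(x)$ are then independent and $O(1)$, and
$$\sum_l\mathbb EW_l(x)=\frac mD\sum_{j\in A}\sigma_j\big(\Psi_{y_j^+}(x)-\Psi_{y_j^-}(x)\big).$$

Fix an $m^{-4}$-net $\mathcal N\supseteq\mathcal Y$ of $S$ with $O(m^8)$ points. By Hoeffding's inequality, with probability $1-o(1)$, the sum $\sum_lW_l$ is within $C\sqrt{m\log m}=o(m/D)$ of its mean on all of $\mathcal N$. The same holds for Bob.

Next apply Hoeffding's inequality to the signs $\sigma_j$, without conditioning. By (13), with probability $1-o(1)$,
$$\Big|\sum_{y\ne y(x)}\omega(y)\sigma(y)\Psi_y(x)\Big|\le C(\log m)^{-3/2}\quad\text{for all }x\in\mathcal N .$$
All these estimates are uniform in $A$ and $B$. When they hold together, we have, uniformly in $x\in\mathcal N$,
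$$H(x)=\text{const}+\frac1{mD}\Big[\omega(y)\sigma(y)\Psi_y(x)+o(1)\Big],\qquad y=y(x).$$

For $x\in\mathcal N$, let $j(x)$ be the index of the pair containing $y(x)$. If $j\in A\cap B$, one of the sites $y_j^\pm$ has $\sigma(y)=-1$, and by (12) the bracket there is at most $-7/2+o(1)$. If $j(x)\notin A\cap B$, the bracket is at least $-2-o(1)$.

Extend $j$ to $S$ by passing to a nearest point of $\mathcal N$. Since $H$ is $O(m^2)$-Lipschitz, this passage changes $H$ by $O(m^{-2})=o(1/(mD))$. Thus, for large $m$, (5) holds with probability at least $0.9$ and $\kappa=m^{-3/2}\le1/(mD)$. This completes the fourth encoding and the proof. ■

## Appendix C
## Proof of Theorem 4.3

Take the lists of Appendix B, part 2, with $m+1=\lfloor n/20\rfloor$. Give each listed ring to one sensor on its owner's side of the cut. The remaining sensors, at least $0.9n$ of them, receive $R(s_*,1,30)$ with $s_*=(20,0)$. This ring contains $S$ in its interior, and the instance is exterior.

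The listed centers are within distance $24$ of $s_*$, so
$$J(s_*)\le0.1n\cdot2\cdot24^2<116n .$$
A point $x$ with first coordinate at most $5$ is at distance at least $14$ from the inner disk about $s_*$, so
$$J(x)\ge0.9n\cdot14^2>176n .$$
Thus, for all $A$ and $B$, every unconstrained minimizer of $J$ has first coordinate greater than $5$. On the other hand, $X_0$ lies in the outer disk of $Q_0$, where the first coordinate is at most $2$.

If $k\in A\cap B$, then $o+(3+t)e(kh)$ lies in all the open rings for small $t>0$. Hence $T\subseteq X_0$. If $A\cap B=\emptyset$, every $Q_j$ is listed, and (8) shows that the rings have no common point. Hence $T$ consists of unconstrained minimizers.

A point within distance $1$ of $T$ therefore has first coordinate at most $3$ in the first case and greater than $4$ in the second. Simulating the algorithm across the cut decides disjointness on $N\asymp n$ elements with error at most $0.1$. Lemma 3.4 gives the claim. ■
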